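\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\V}{{\mathcal V}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf Optimal Convergence Rates in Observation through\\ Multi-Dimensional Wave Sensor Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-dimensional linear plant is observed through an undamped wave equation on a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, with one scalar output. Under the usual non-resonance condition we construct a time-varying linear observer with error $\exp(-(\kappa+o(1))T^{d/(d-1)})$ at time $T$. The constant $\kappa$ is explicit and depends only on $d$ and the volume of $\Omega$; for a membrane it is $\pi/(8|\Omega|)$. Suppose also that the spectral gaps and the output coefficients of the sensor have polynomial lower bounds. We verify this for explicit boxes and, on every such domain, for almost every small perturbation of the potential and the measurement weight. Then no observer, linear or not, has a better worst-case constant, even with noise-free data, and no linear time-invariant observer converges exponentially unless the plant is stable. For harmonic plants, such as the exosystems of output regulation, the optimal rate is attained with bounded noise gain. For exponentially unstable plants without stable modes, on smooth domains and under the same assumptions, exponential convergence with bounded noise gain is possible if $d=2$ and impossible if $d\ge3$. The results are proved for abstract conservative sensors that obey a Weyl law.
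\end{abstract}

\section{Introduction}

The signal of a plant often crosses a cable, a rod, a membrane or a cavity before it is recorded, and an observer has to undo the effect of this medium. For one-dimensional media the problem is well understood. Delays, heat equations and strings were compensated by PDE backstepping in \cite{KS,Kheat,Kwave}. Feng, Wu and Guo \cite{FWG} and Natarajan \cite{Nat} replaced backstepping by a Sylvester equation and treated abstract regular linear systems. For a finite-dimensional plant they obtain an exponentially convergent Luenberger observer under a condition on the transmission zeros, provided that the sensor itself is exponentially stable or exponentially detectable. It is also shown in \cite{FWG} that estimating a disturbance from the tracking error is a problem of the same kind. The Sylvester approach has since been used to stabilize a cascade of a heat and a wave equation in one dimension \cite{DLM}.

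Cascades of an ODE and a multi-dimensional PDE are named in \cite{FWG} as a main target of the method. For waves, however, the proviso above is a real obstacle. An undamped membrane has too many eigenfrequencies to be observed in finite time through one scalar output (see \cite{AI} for this density obstruction). Its unknown vibration never dies out, and it is superposed on the signal of the plant for all time. This leaves open whether such a sensor can be compensated at a useful rate, and what the best rate is.

In this paper we answer these questions. The system under consideration is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+B_1C_2x_2(t),\\[1mm]
\dot x_2(t)=A_2x_2(t)+B_2u(t),\\[1mm]
y(t)=C_1x_1(t)+D_2x_2(t)\in\C ,
\end{array}\right.
\end{equation}
where the plant state $x_2$ is finite-dimensional and the sensor operator $A_1$ is skew-adjoint. Only $x_2$ is to be estimated. The term $D_2x_2$ is included to cover output regulation. We assume the non-resonance condition of \cite{FWG} and a Weyl law for the sensor. For the wave equation on $\Omega\subset\R^d$, $d\ge2$, we construct a linear observer whose error at time $T$ is at most
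\begin{equation}\label{introrate}
\exp\big(-(\kappa+o(1))T^{\frac d{d-1}}\big),\qquad
\kappa=\frac{(d-1)\pi}{d}\,\big(2|\mathbb B^{d-1}|\,|\Omega|\big)^{-\frac1{d-1}},
\end{equation}
where $\mathbb B^{d-1}$ is the unit ball of $\R^{d-1}$ (Theorem \ref{upper}). Its noise gain is bounded when the plant is a sum of harmonic oscillators.

The negative results need, in addition, polynomial lower bounds for the spectral gaps and the output coefficients of the sensor. These hold almost surely for randomly perturbed sensors (Lemma \ref{generic}). Under this hypothesis \eqref{introrate} is optimal, constant included, among all observers: there are unit initial states whose output vanishes identically on $[0,T]$ although $x_2(T)$ has the size \eqref{introrate} (Theorem \ref{lower}). Time variation is essential, since no linear time-invariant observer converges exponentially unless $A_2$ is Hurwitz (Proposition \ref{LTI}). Finally, noise separates membranes from cavities. On smooth domains, an exponentially unstable plant without stable modes admits an exponentially convergent observer with bounded noise gain if $d=2$, and admits none if $d\ge3$ (Theorem \ref{noise}).

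Several ideas are taken from earlier work. The decoupling in Section \ref{prelim} is that of \cite{FWG,Nat}. Cancelling modes by the zeros of an entire function is the classical moment method \cite{AI}. The distribution of zeros used here is a counterpart, for functions of exponential type, of Rakhmanov's constrained equilibrium measure for polynomials on a discrete set \cite{Rak,KR}, by which Beckermann and Kuijlaars explained the superlinear convergence of conjugate gradients \cite{BK}. Section \ref{secnoise} uses a discretization of potentials as in \cite{LS} and the Poisson integral argument for unstable poles in \cite{FL}. To our knowledge, neither the rate \eqref{introrate} nor the threshold between $d=2$ and $d=3$ was known.

The paper is organized as follows. Section \ref{motiv} explains the exponent in \eqref{introrate}. Section \ref{prelim} gives the assumptions and reduces the design to the choice of a scalar filter. Time-invariant observers are ruled out in Section \ref{secLTI}. The observer is designed in Section \ref{design} and proved optimal in Section \ref{optimal}. Section \ref{secnoise} treats unstable plants with measurement noise. Applications to the wave equation and to output regulation follow in Section \ref{appl}, and conclusions in Section \ref{concl}. The almost sure spectral bounds are proved in the Appendix.

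Throughout, spaces are complex, $\hat g(s)=\int e^{-sr}g(r)\,dr$, and $a_\pm=\max\{\pm a,0\}$. The letter $M$ denotes constants that may change from line to line and do not depend on $T$. The symbol $o(1)$ refers to $T\to\infty$.

\section{Motivation}\label{motiv}

This section is informal and is not used in the proofs. For the scalar plant $\dot x_2=0$, the output has the form $y(t)=x_2+\sum_j\xi_jc_je^{i\lambda_jt}$ with unknown $(\xi_j)\in\ell^2$. The estimate $\int_0^Tg(r)y(T-r)\,dr$ is accurate if $\hat g(0)=1$ and $\hat g$ is small at every $i\lambda_j$.

The transform of a kernel of length $T$ has about $T/2\pi$ zeros per unit of frequency. A wave equation in $\R^d$ has a multiple of $t^{d-1}$ eigenfrequencies per unit length near $t$. Hence the modes can be cancelled one by one only up to a frequency $L$ of order $T^{1/(d-1)}$. Beyond $L$ they have to be attenuated together, and the attenuation available there is $e^{-{\rm const}\cdot TL}$. This gives the exponent $d/(d-1)$. To find the constant we need the distribution of zeros that performs both tasks at once. The same distribution will produce the invisible initial states.

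\section{Preliminaries}\label{prelim}

Let $X_2\ne\{0\}$ be finite-dimensional. Let $(A_1,B_1,C_1)$ be a regular linear system with state space $X_1$ and output space $\C$, in the sense recalled in \cite[Section 3]{FWG}. We write $C_1$ also for its $\Lambda$-extension. We suppose that $X_1$ has an orthonormal basis $(\varphi_j)_{j\in\mathbb Z\setminus\{0\}}$ with
\[
A_1\varphi_j=i\lambda_j\varphi_j,\qquad \lambda_{-j}=-\lambda_j,\qquad 0<\lambda_1\le\lambda_2\le\cdots.
\]
Put $c_j=C_1\varphi_j$, so that $|c_j|\le M|\lambda_j|$, and put $N(t)=\#\{j\ge1:\lambda_j\le t\}$. The following assumptions will be used.

\begin{itemize}
\item[(H1)] {\it Non-resonance.} We have $\sigma(A_1)\cap\sigma(A_2)=\emptyset$, and $[C_1(\mu-A_1)^{-1}B_1C_2+D_2]v\ne0$ whenever $A_2v=\mu v$ and $v\ne0$.
\item[(H2)] {\it Weyl law.} $N(t)=\V t^\alpha+O(t^{\alpha-\rho})$ as $t\to\infty$, with $\V>0$, $\alpha>1$ and $0<\rho\le1$.
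\item[(H3)] {\it Nondegeneracy.} There are $q$ and $j_0$ such that $\lambda_{j+1}-\lambda_j\ge j^{-q}$ and $|c_{\pm j}|\ge j^{-q}$ for $j\ge j_0$.
\end{itemize}

For $D_2=0$, (H1) is the condition in \cite[Theorem 5.1]{FWG}. Assumption (H3) is used only for negative results. The optimal rate will be
\begin{equation}\label{R}
R(T)=\kappa\,T^{\frac{\alpha}{\alpha-1}},\qquad
\kappa=\frac{\alpha-1}{2\alpha}\Big(\frac{J}{2\pi\V}\Big)^{\frac1{\alpha-1}},\qquad
J=\int_0^{\pi/2}\sin^\alpha\theta\,d\theta .
\end{equation}
The response to the known input $u$ can be computed and subtracted, so we take $u=0$. We write $x=(x_1,x_2)$.

\begin{definition}
An {\it observer} is any family of maps $\mathcal O_T:L^2(0,T)\to X_2$, defined for all large $T$. It has {\it error} $\varepsilon(T)$ and {\it noise gain} $\gamma(T)\in[0,\infty]$ if
\begin{equation}\label{obs}
\|\mathcal O_T(y+\eta)-x_2(T)\|\le\varepsilon(T)\|x(0)\|+\gamma(T)\|\eta\|_{L^2(0,T)}
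\end{equation}
for all $x(0)$ and $\eta$, where $\infty\cdot0=0$. Thus $\gamma=\infty$ restricts only the noise-free error. We denote by $E(T)$ the infimum of $\varepsilon(T)$ over all observers and all gains.
\end{definition}

We first decouple \eqref{sys} as in \cite{FWG}. Let
\[
S=\frac1{2\pi i}\oint(A_1-s)^{-1}B_1C_2(s-A_2)^{-1}ds,
\]
where the contour consists of small circles around the eigenvalues of $A_2$. Then $A_1S-SA_2=B_1C_2$, and $C_1S$ is well defined by regularity. Hence $\tilde x_1=x_1+Sx_2$ satisfies $\dot{\tilde x}_1=A_1\tilde x_1$. If $\tilde x_1(0)=\sum\xi_j\varphi_j$ and $H=D_2-C_1S$, then
\begin{equation}\label{y}
y(t)=\sum_j\xi_jc_je^{i\lambda_jt}+He^{A_2t}x_2(0)
\end{equation}
in $L^2_{\rm loc}$. The coordinates $(\xi_j)\in\ell^2$ and $x_2(0)\in X_2$ are arbitrary, and $\|(\xi_j)\|_{\ell^2}+\|x_2(0)\|$ is equivalent to $\|x(0)\|$. If $A_2v=\mu v$, then $Hv=[C_1(\mu-A_1)^{-1}B_1C_2+D_2]v$. So (H1) implies that $(A_2,H)$ is observable.

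Call an entire function $F$ a {\it filter of length $T'$} if
\[
|F(s)|\le K(1+|s|)^{K}e^{T'(\Re s)_-},\qquad s\in\C,
\]
for some $K$ depending on $F$. By the Paley--Wiener--Schwartz theorem, $F=\hat h$ for a distribution $h$ supported in $[0,T']$.

\begin{lemma}\label{filter}
Assume (H1) and (H2), and fix $m\ge0$. Let $F$ be a filter of length $T-1$ such that $F(A_2)$ is invertible. Then there is a smooth kernel $g$ such that the observer $\mathcal O_Ty=\int_0^Tg(r)y(T-r)\,dr$ satisfies \eqref{obs} with
\[
\varepsilon\le M\|F(A_2)^{-1}\|\sup_j\frac{|F(i\lambda_j)|}{(2+|\lambda_j|)^m},\qquad
\gamma\le M\|F(A_2)^{-1}\|\sup_{x\in\R}\frac{|F(ix)|}{(2+|x|)^m},
\]
where $M$ does not depend on $F$ or $T$.
\end{lemma}

\begin{proof}
Fix a nonzero $k\in C_c^\infty(0,1)$ with $k\ge0$. By observability, $W=\int k(r)e^{-A_2^*r}H^*He^{-A_2r}dr$ is invertible. The function $g_0(r)=k(r)W^{-1}e^{-A_2^*r}H^*$ satisfies $\int g_0(r)He^{-A_2r}dr=I$. Put $g=F(A_2)^{-1}(h*g_0)$. It is smooth and supported in $[0,T]$, and
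\[
\int g(r)He^{-A_2r}dr=F(A_2)^{-1}\cdot I\cdot F(A_2)=I .
\]
By \eqref{y},
\[
\mathcal O_Ty-x_2(T)=\sum_j\xi_jc_je^{i\lambda_jT}F(i\lambda_j)F(A_2)^{-1}\hat g_0(i\lambda_j).
\]
The function $\hat g_0$ decays faster than any power on $i\R$, and $N$ grows polynomially. The Cauchy--Schwarz inequality therefore gives the bound for $\varepsilon$. We may take $\gamma=\|g\|_{L^2}$, and Plancherel's theorem gives the second bound.
\end{proof}

\section{An obstruction to Luenberger-like observers}\label{secLTI}

Consider a linear time-invariant observer with an admissible output injection, such as that of \cite{FWG}. When started from zero, it produces an estimate $g*y$ of $x_2$ with $g\in L^2_{\rm loc}$. The next result shows that no choice of gains helps when $\alpha\ge2$.

\begin{proposition}\label{LTI}
Assume (H1)--(H3) with $\alpha\ge2$, and suppose that $A_2$ is not Hurwitz. Then there are no $g\in L^1_{\rm loc}([0,\infty);X_2)$ and $\omega>0$ such that $(g*y)(t)-x_2(t)=O(e^{-\omega t})$ for every initial state.
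\end{proposition}

\begin{proof}
Suppose that there are. The initial state $(\varphi_j,0)$, $j\ge j_0$, shows that $h_j(t)=\int_0^tg(r)e^{i\lambda_j(t-r)}dr$ is $O(e^{-\omega t})$. We have $h_j'-i\lambda_jh_j=g$ and $h_j(0)=0$. Therefore
\[
(s-i\lambda_j)\hat h_j(s)=(s-i\lambda_{j_0})\hat h_{j_0}(s),\qquad\Re s>-\omega .
\]
Thus $\hat h_{j_0}$ is bounded and analytic in $\Re s>-\omega/2$ and vanishes at the distinct points $i\lambda_j$, $j>j_0$. Since $\alpha\ge2$, we have $\sum\lambda_j^{-2}=\infty$, so the Blaschke condition fails and $\hat h_{j_0}=0$. Hence $g=0$. Then every $x_2(t)$ decays exponentially, which is a contradiction.
\end{proof}

\section{Observer design}\label{design}

For a nondecreasing function $\nu$ on $[0,\infty)$ that is $O(t)$ at $0$ and at $\infty$, define
\[
P_\nu(z)=\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,d\nu(t).
\]
If $n$ is the counting function of positive numbers $\zeta$, then $P_n=\log|\Phi|$, where $\Phi(z)=\prod(1-z^2/\zeta^2)$. The first lemma gives the distribution of zeros announced in Section \ref{motiv}.

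\begin{lemma}\label{equil}
For $L>0$ put
\begin{equation}\label{tau}
\tau=\frac{\pi\V}{J}L^{\alpha-1},\qquad R_L=\frac{\alpha-1}{\alpha}\,\tau L .
\end{equation}
Then $R_L=R(2\tau)$, and there is an absolutely continuous function $\nu$ with the following properties:

{\rm(i)} $\nu(t)=\V t^\alpha$ for $t\le L$, and $\tau/\pi\le\nu'(t)\le\alpha\V L^{\alpha-1}$ for $t\ge L$;

{\rm(ii)} $\tau|\Im z|-R_L\le P_\nu(z)\le\tau|\Im z|$ for all $z\in\C$;

{\rm(iii)} $P_\nu(x)=-R_L$ for real $x$ with $|x|\ge L$;

{\rm(iv)} $P_\nu(x+i)\le P_\nu(x)+\pi\alpha\V L^{\alpha-1}$ for real $x$.
\end{lemma}

\begin{proof}
The identity $R_L=R(2\tau)$ follows from \eqref{R}. For $a>0$ let $\nu_a(t)=\pi^{-1}\sqrt{(t^2-a^2)_+}$. Integration by parts and the substitution $w^2=t^2-a^2$ give, for $y>0$,
\[
\int_0^\infty\log\Big(1+\frac{y^2}{t^2}\Big)d\nu_a(t)
=\frac{2y^2}{\pi}\int_0^\infty\frac{w^2\,dw}{(w^2+a^2)(w^2+a^2+y^2)}=\sqrt{a^2+y^2}-a .
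\]
By analytic continuation, $P_{\nu_a}(z)=\Re\sqrt{a^2-z^2}-a$ for nonreal $z$, with the principal square root. The formula extends to real $z$ by monotone convergence. Now use $2(\Re\sqrt w)^2=|w|+\Re w$ and $|z|^2-a^2\le|a^2-z^2|\le|z|^2+a^2$. They give
\[
|\Im z|-a\le P_{\nu_a}(z)\le|\Im z|,\qquad P_{\nu_a}(x)=-a\quad\text{for real $x$ with }|x|\ge a .
\]

Let $d\mathfrak m(a)=(\alpha-1)\pi\V J^{-1}a^{\alpha-2}da$ on $(0,L)$, and set $\nu=\int\nu_a\,d\mathfrak m(a)$. The measure $\mathfrak m$ has mass $\tau$ and first moment $R_L$, which proves (ii) and (iii). Next,
\[
\nu'(t)=\frac1\pi\int_0^{\min\{t,L\}}\frac{t}{\sqrt{t^2-a^2}}\,d\mathfrak m(a).
\]
For $t\le L$ this equals $\alpha\V t^{\alpha-1}$, because $(\alpha-1)\int_0^{\pi/2}\sin^{\alpha-2}\theta\,d\theta=\alpha J$. For $t\ge L$ it decreases to $\tau/\pi$. This proves (i). Finally,
\[
P_\nu(x+i)-P_\nu(x)\le\tfrac12\sup\nu'\int_\R\log(1+t^{-2})\,dt=\pi\sup\nu',
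\]
which is (iv).
\end{proof}

The second lemma controls the passage from $\nu$ to a counting function.

\begin{lemma}\label{discrete}
Let $n$ and $\nu$ be nondecreasing and $O(t)$ at $0$ and at $\infty$. Let $L\ge2$ and $|\Im z|\ge1$. The following hold with an absolute constant $M$.

{\rm(i)} If $|n(t)-\nu(t)|\le K\min\{t,1\}(1+t/L)^\beta$ with $0\le\beta\le1$, then
\[
|P_n(z)-P_\nu(z)|\le MK(1+|z|/L)^\beta\log(2+|z|).
\]

{\rm(ii)} If $|n(t)-\nu(t)|$ is at most $K\min\{t,1\}$ for $t\le2L$ and at most $1$ for $t>2L$, then
\[
|P_n(z)-P_\nu(z)|\le MK\log L+M\log(2+|z|).
\]
\end{lemma}

\begin{proof}
Integration by parts gives $|P_n(z)-P_\nu(z)|\le\int_0^\infty|n(t)-\nu(t)|\,k(t)\,dt$, where $k(t)=2|z|^2/(t|t^2-z^2|)$. We have
\[
k(t)\le\frac Mt\quad\Big(t\le\frac{|z|}2\Big),\qquad
k(t)\le\frac M{1+\big|t-|\Re z|\big|}\quad\Big(\frac{|z|}2\le t\le2|z|\Big),\qquad
k(t)\le\frac{M|z|^2}{t^3}\quad(t\ge2|z|).
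\]
Integrating over the three ranges gives (i). For (ii) it remains to see that $\int_0^{2L}\min\{t,1\}k(t)\,dt\le M\log L$. If $|z|\ge4L$, this follows from the first bound for $k$. If $|z|<4L$, it follows from the computation for (i) with $\beta=0$.
\end{proof}

The observer at time $T$ is obtained by the following scheme.
\begin{itemize}
\item Put $\ell=T/\log T$. Choose $L$ so that $2\tau=T-1-2\ell$ in \eqref{tau}.
\item Let $n(t)=N(t)$ for $t<L$, and $n(t)=\max\{N(L),\lfloor\nu(t)\rfloor\}$ for $t\ge L$. Let $\zeta$ run through the jumps of $n$, with multiplicity.
\item Put $\Phi(z)=\prod(1-z^2/\zeta^2)$ and $F(s)=e^{-\tau s}\Phi(-is)$, and apply Lemma \ref{filter}.
\end{itemize}

We call the plant {\it harmonic} if $A_2$ is diagonalizable and its spectrum is purely imaginary.

\begin{theorem}\label{upper}
Assume (H1) and (H2). Then there is a linear observer with finite noise gain at each time and with error
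\[
\varepsilon(T)\le e^{-(1-o(1))R(T)} .
\]
If the plant is harmonic, the observer can be chosen so that, in addition, its noise gain is bounded as $T\to\infty$.
\end{theorem}

\begin{proof}
Note that $L^{\alpha-1}\asymp T$, $L^\alpha\asymp R(T)$ and $R_L=(1-o(1))R(T)$.

{\it Step 1: bounds for $\Phi$.} By (H2) and Lemma \ref{equil}(i), $|n-\nu|\le ML^{\alpha-\rho}\min\{t,1\}$ on $[0,2L]$. For $t\ge2L$ and large $L$ we have $\nu(t)\ge\V L^\alpha+\tau L/\pi\ge N(L)$, and so $|n-\nu|\le1$. Thus Lemma \ref{discrete}(ii) applies.

The zeros of $\Phi$ are real, so $|\Phi(x+iy)|$ increases with $|y|$. By Lemma \ref{equil}(ii), $F$ is therefore a filter of length $2\tau$. Comparing $\Phi(x)$ with $\Phi(x+i)$ and using Lemma \ref{equil}(iv), we get
\begin{equation}\label{realaxis}
|\Phi(x)|\le(2+|x|)^m\exp\big(P_\nu(x)+ML^{\alpha-\rho}\log L\big),\qquad x\in\R,
\end{equation}
where $m$ is an absolute constant.

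Fix $p$ with $1<p<\min\{\alpha,2\}$. Since $n(t)\le Mt\min\{t,L\}^{\alpha-1}$, we have $\sum\zeta^{-p}\le ML^{\alpha-p}$. The inequality $\log(1+r^2)\le Mr^p$ gives
\begin{equation}\label{small}
\log|\Phi(z)|\le ML^{\alpha-p}|z|^p,\qquad z\in\C .
\end{equation}
By (H1) there is $r_0\in(0,1)$ such that the closed discs of radius $r_0$ around the points of $-i\sigma(A_2)$ are disjoint and contain no $\lambda_j$. The other zeros of $\Phi$ have modulus at least $L$. Hence, on these discs and for large $L$,
\begin{equation}\label{discs}
\big|\log|\Phi|\big|+|\Phi'/\Phi|\le M\sum\zeta^{-2}\le ML^{\alpha-p} .
\end{equation}

{\it Step 2: the error.} By \eqref{discs} and the Cauchy integral formula, $\|F(A_2)^{-1}\|\le e^{MT}$. We have $\Phi(\lambda_j)=0$ if $|\lambda_j|\le L$, and $P_\nu(\lambda_j)=-R_L$ otherwise. So \eqref{realaxis} and Lemma \ref{filter} give
\[
\varepsilon(T)\le\exp\big(-R_L+ML^{\alpha-\rho}\log L+MT\big)=e^{-(1-o(1))R(T)} .
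\]

{\it Step 3: harmonic plants.} Let $i\omega_1,\dots,i\omega_r$ be the distinct eigenvalues of $A_2$. Choose $\beta\in(0,1)$ so close to $1$ that
\begin{equation}\label{beta}
\alpha-p<\beta(\alpha-1),\qquad
\alpha':=\alpha-\beta-\frac\rho2\Big(1-\frac\beta p\Big)<\beta(\alpha-1).
\end{equation}
Both inequalities hold at $\beta=1$, so this is possible. Since $\ell\asymp L^{\alpha-1}/\log L$, it follows that $L^{\alpha-p}+L^{\alpha'}=o(\ell^\beta)$. We claim that, for large $T$,
\begin{equation}\label{ratio}
|\Phi(x)/\Phi(\omega_k)|\le(2+|x|)^m\exp\big(\tfrac12(\ell|x-\omega_k|)^\beta\big),\qquad x\in\R .
\end{equation}
If $|x-\omega_k|\le r_0$, then \eqref{discs} bounds the logarithm of the left side by $ML^{\alpha-p}|x-\omega_k|^\beta$, and \eqref{ratio} follows. Let $|x-\omega_k|>r_0$. By \eqref{realaxis}, \eqref{small} and the inequality $P_\nu\le0$ on $\R$,
\[
\log|\Phi(x)|-m\log(2+|x|)\le M\min\{L^{\alpha-p}|x|^p,\,L^{\alpha-\rho/2}\}\le ML^{\alpha'}|x|^\beta .
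\]
In the last step the minimum was bounded by the geometric mean with weights $\beta/p$ and $1-\beta/p$. In this range $|x|\le M|x-\omega_k|$, and $-\log|\Phi(\omega_k)|\le ML^{\alpha-p}|x-\omega_k|^\beta$ by \eqref{discs}. This proves \eqref{ratio}.

Let $G$ be the Fourier transform of a Gevrey bump function supported in $[-1,1]$, chosen so that $G(0)=1$ and $|G(x)|\le Me^{-|x|^\beta}$ on $\R$. Replace the filter of the scheme by
\[
F(s)=e^{-(\tau+\ell)s}\Psi(-is),\qquad
\Psi(z)=\sum_{k=1}^r\frac{\Phi(z)}{\Phi(\omega_k)}\,G\big(\ell(z-\omega_k)\big).
\]
Its length is $2\tau+2\ell=T-1$. By \eqref{ratio}, the $k$th term of $\Psi$ is at most $M(2+|x|)^m\exp(-\frac12(\ell|x-\omega_k|)^\beta)$ on $\R$. Hence $|\Psi(x)|\le M(2+|x|)^m$ and $\Psi(\omega_k)=1+o(1)$. Since $A_2$ is diagonalizable, $\|F(A_2)^{-1}\|\le M$, and Lemma \ref{filter} gives $\gamma(T)\le M$. Finally, $|\Psi|\le e^{MT}|\Phi|$ on $\R$ by \eqref{discs}, so the error estimate of Step 2 remains valid.
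\end{proof}

\section{Optimality of the observer}\label{optimal}

We now use a product of the same kind in the opposite direction. All its zeros will be eigenfrequencies of the sensor, and the residues of its reciprocal will give a vibration that cancels the signal of the plant.

\begin{theorem}\label{lower}
Assume (H1)--(H3). For every large $T$ there is a nonzero initial state of \eqref{sys} such that
\[
y=0\ \text{ on }[0,T],\qquad\|x_2(T)\|\ge e^{-(1+o(1))R(T)}\|x(0)\| .
\]
Consequently,
\begin{equation}\label{limit}
\lim_{T\to\infty}\frac{-\log E(T)}{T^{\alpha/(\alpha-1)}}=\kappa .
\end{equation}
\end{theorem}

\begin{proof}
Decreasing $\rho$ if necessary, we assume $\rho<1$. Fix $\beta\in(1-\rho,1)$, and then fix $\delta\in(0,1/2)$. Choose $L$ so that $2(1-\delta)\tau=T$.

{\it Step 1: selection of eigenfrequencies.} With $\nu$ from Lemma \ref{equil}, put
\[
\nu_*(t)=(1-\delta)\nu(t)+\delta\V L^\alpha\nu_0(t/L),\qquad\nu_0(t)=(t^\beta-1)_+ .
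\]
Then $0\le\nu_*'(t)\le\alpha\V\min\{t,L\}^{\alpha-1}$. Hence $\vartheta(r)=\nu_*((r/\V)^{1/\alpha})$ is nondecreasing and has Lipschitz constant at most $1$.

Increase $j_0$ so that $\lambda_{j_0}>1$. Select those $j>j_0$ for which $\lfloor\vartheta(j)\rfloor>\lfloor\vartheta(j-1)\rfloor$. The selected $\lambda_j$ are distinct, and their counting function is $n(t)=(\lfloor\vartheta(N(t))\rfloor-\lfloor\vartheta(j_0)\rfloor)_+$. By (H2), $(N(t)/\V)^{1/\alpha}=t+O(t^{1-\rho})$ for $t\ge1$. Thus $|n(t)-\nu_*(t)|\le M+M\min\{t,L\}^{\alpha-1}t^{1-\rho}$ for $t\ge1$. For all $t\ge0$ we obtain
\begin{align}
|n(t)-\nu_*(t)|&\le M\min\{t,1\}L^{\alpha-\rho}(1+t/L)^{1-\rho},\label{dev}\\
n(t+1)-n(t)&\le ML^{\alpha-\rho}(1+t/L)^{1-\rho}.\label{count}
\end{align}
Let $Z$ be the set of the selected $\lambda_j$ and their negatives. Let $\Phi(z)=\prod_{\zeta\in Z,\,\zeta>0}(1-z^2/\zeta^2)$.

{\it Step 2: a lower bound for $\Phi$.} We claim that, for large $T$ and all $z\in\C$,
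\begin{equation}\label{Philow}
|\Phi(z)|\ge\min\{1,\dist(z,Z)\}\exp\Big(\frac T2|\Im z|-(1+M_0\delta)R_L+\frac{\delta}{M_0}L^\alpha\Big(1+\frac{|z|}L\Big)^\beta\Big),
\end{equation}
where $M_0$ is independent of $\delta$ and $T$.

We use the classical integral
\[
\int_0^\infty\log|1-r^2/t^2|\,d(t^\beta)=\pi r^\beta\cot(\pi\beta/2),\qquad r>0,
\]
whose value is positive. The part of this integral over $(0,1)$ is at most $M\log(2+r)$. Since $P_{\nu_0}(z)\ge P_{\nu_0}(|z|)$, it follows that $P_{\nu_0}(z)\ge M_1^{-1}(1+|z|)^\beta-M_1$, with $M_1$ depending only on $\beta$. Lemma \ref{equil}(ii) now gives
\begin{equation}\label{Pstar}
P_{\nu_*}(z)\ge\frac T2|\Im z|-R_L-\delta\V M_1L^\alpha+\frac{\delta\V}{M_1}L^\alpha\Big(1+\frac{|z|}L\Big)^\beta .
\end{equation}
Put $\mathcal E(r)=L^{\alpha-\rho}(1+r/L)^{1-\rho}\log(L+r)$. Since $\beta>1-\rho$,
\begin{equation}\label{absorb}
\mathcal E(r)=o(1)\,L^\alpha(1+r/L)^\beta\quad\text{uniformly in }r\ge0 .
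\end{equation}
For $|\Im z|\ge1$, Lemma \ref{discrete}(i) and \eqref{dev} give $\log|\Phi(z)|\ge P_{\nu_*}(z)-M\mathcal E(|z|)$.

Next let $z=x+iy$ with $|y|\le1$, and let $\zeta_*$ be a point of $Z$ nearest to $x$. Then
\[
\frac{|\Phi(x+i)|}{|\Phi(z)|}\le\frac{2}{\min\{1,\dist(z,Z)\}}\prod_{\zeta\in Z\setminus\{\zeta_*\}}\Big(1+\frac1{(x-\zeta)^2}\Big)^{1/2}.
\]
If $\zeta\ne\zeta_*$ and $|x-\zeta|\le1$, then (H2) and (H3) give $|x-\zeta|\ge|\zeta-\zeta_*|/2\ge(2+|x|)^{-M}$. By \eqref{count}, these factors contribute at most $e^{M\mathcal E(|x|)}$. Again by \eqref{count}, the logarithm of the product of the other factors is at most
\[
M\sum_{k\ge1}k^{-2}L^{\alpha-\rho}\big(1+(|x|+k)/L\big)^{1-\rho}\le M\mathcal E(|x|).
\]
Therefore $|\Phi(z)|\ge\min\{1,\dist(z,Z)\}\,|\Phi(x+i)|\,e^{-M\mathcal E(|x|)}$. Since $R_L$ is a fixed multiple of $L^\alpha$, these estimates, \eqref{Pstar} and \eqref{absorb} prove \eqref{Philow}. Letting $z$ tend to $\zeta\in Z$ gives
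\begin{equation}\label{deriv}
|\Phi'(\zeta)|^{-1}\le\exp\Big((1+M_0\delta)R_L-\frac{\delta}{M_0}L^\alpha\Big(1+\frac{|\zeta|}L\Big)^\beta\Big).
\end{equation}

{\it Step 3: the invisible state.} Let $A_2v=\mu v$ with $\|v\|=1$, and put $z_0=-i\mu$. By (H1), $z_0\notin Z$. For $t\in[0,T]$, integrate
\[
\frac{e^{iz(t-T/2)}}{(z-z_0)\Phi(z)}
\]
over circles centered at $0$ whose radii are midpoints of consecutive positive zeros. On these circles $\dist(z,Z)\ge(2+|z|)^{-M}$, so the integrals tend to zero by \eqref{Philow}. The residue theorem yields
\[
e^{\mu(t-T/2)}+\sum_{\zeta\in Z}\frac{\Phi(z_0)}{(\zeta-z_0)\Phi'(\zeta)}\,e^{i\zeta(t-T/2)}=0,\qquad0\le t\le T .
\]
In \eqref{y} take $x_2(0)=v$ and
\[
\xi_j=\frac{Hv\;e^{(\mu-i\lambda_j)T/2}\,\Phi(z_0)}{c_j(\lambda_j-z_0)\Phi'(\lambda_j)}\quad\text{if $|j|$ is selected},\qquad\xi_j=0\quad\text{otherwise}.
\]
Then $y=0$ on $[0,T]$.

Since $n(t)\le MTt$ and $n$ vanishes on $[0,1]$, we have $|\Phi(z_0)|\le\exp(|z_0|^2\sum\zeta^{-2})\le e^{MT}$. The factors $1/c_j$ grow at most polynomially by (H3), and they are absorbed by the last term of \eqref{deriv}. Hence $\|x(0)\|\le\exp((1+M_0\delta)R_L+MT)$, while $\|x_2(T)\|\ge e^{-MT}$. Now $R_L=(1-\delta)^{-\alpha/(\alpha-1)}R(T)$, $T=o(R(T))$, and $\delta$ is arbitrary. This proves the first assertion.

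The zero state in \eqref{obs} shows that $\mathcal O_T(0)=0$. The state just constructed then gives $E(T)\ge e^{-(1+o(1))R(T)}$. Together with Theorem \ref{upper}, this proves \eqref{limit}.
\end{proof}

\begin{remark}
Some assumption like (H3) is needed. If only finitely many $c_j$ are nonzero, then $E(T)=0$. Note also that the lower bound makes no reference to noise or to the size of the gains. It expresses a lack of information in the exact output.
\end{remark}

\section{Unstable plants and measurement noise}\label{secnoise}

The filter in Step 2 of the proof of Theorem \ref{upper} is centered at time $T/2$ and extrapolates from there to time $T$. For an exponentially unstable plant this amplifies noise. We now determine when exponential convergence is compatible with a bounded noise gain. We need a multiplier with prescribed zeros.

\begin{lemma}\label{mult}
Let $T\ge4$. Let $w_1,\dots,w_r$ lie in the open left half-plane, with repetitions allowed, and suppose that
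\begin{equation}\label{phase}
\phi(y):=\sum_k\frac{2|\Re w_k|}{|iy-w_k|^2}\le\frac T2,\qquad y\in\R .
\end{equation}
Then there is an entire function $Q$, vanishing at the $w_k$ with multiplicity, such that
\[
|Q(w)|\le Me^{(T-1)(\Re w)_-}\quad(w\in\C),\qquad
\big|\log|Q(w)|\big|\le\frac{M}{T\Re w}\quad(\Re w\ge1/T),
\]
where $M$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $U(w)=0$ for $\Re w\ge0$, and
\[
U(w)=(T-1)|\Re w|+\sum_k\log\Big|\frac{w-w_k}{w+\bar w_k}\Big|\qquad\text{for }\Re w\le0 .
\]
Then $U(w)\le(T-1)(\Re w)_-$, and $U$ is continuous across $i\R$. Computing the jump of its normal derivative, we find that $\Delta U/2\pi$ is the sum of the unit masses at the $w_k$ and the measure $d\mathfrak n=(T-1-\phi(y))\,dy/2\pi$ on $i\R$.

The density of $\mathfrak n$ lies between $T/8\pi$ and $T/2\pi$. Divide $\R$ into intervals $I_l$ of unit mass. Their lengths are comparable to $1/T$. Let $y_l$ be the center of mass of $I_l$, and put
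\[
\Theta(w)=\sum_l\Big(\log|w-iy_l|-\int_{I_l}\log|w-iy|\,d\mathfrak n(y)\Big).
\]
By Taylor's formula, the $l$th term has modulus at most $MT^{-2}\dist(w,iI_l)^{-2}$. Summation gives $|\Theta(w)|\le M/(T|\Re w|)$ for $|\Re w|\ge1/T$. For any $w$, only a bounded number of the $iI_l$ lie within $1/T$ of $w$. Their terms are bounded above, because the density of $\mathfrak n$ is at most $T$. Hence $\Theta\le M$ everywhere.

The measure $\Delta(U+\Theta)/2\pi$ is the sum of the unit masses at the $w_k$ and the $iy_l$. By the Weierstrass theorem, $U+\Theta=\log|Q|$ for an entire function $Q$, and this $Q$ has the stated properties.
\end{proof}

\begin{theorem}\label{noise}
Assume (H1) and (H2).

{\rm(i)} Let $\alpha\le2$, $\rho=1$ and $\sigma(A_2)\subset\{\Re s\ge0\}$. Then for every $\omega>0$ there is a linear observer with bounded noise gain and with error $\varepsilon(T)\le Me^{-\omega T}$.

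{\rm(ii)} Let (H3) hold, let $\theta_0:=(\alpha+\rho-3)/(\alpha-1)>0$, and let $A_2$ have an eigenvalue with positive real part. If $0<\theta<\theta_0$, then every observer with noise gain $\gamma(T)\le\exp(T^\theta)$ satisfies
\[
\varepsilon(T)\ge\exp\big(-MT^{1-(\theta_0-\theta)/2}\log T\big)
\]
for large $T$. In particular, it does not converge exponentially.
\end{theorem}

When $\rho=1$, the condition $\theta_0>0$ means $\alpha>2$, so the two ranges of $\alpha$ are complementary.

\begin{proof}
{\it Proof of (i).} Here $N(t+1)-N(t)\le M(1+t)$. Let $K$ be large and $\delta$ small; both will be fixed below, independently of $T$. Put
\[
L=\delta T,\qquad k=\lceil3\omega T\rceil,\qquad s_0=\frac1{\log T},\qquad a_j=\frac{K|\lambda_j|}T,
\]
and
\[
G(s)=\Big(1+\frac sL\Big)^{-k}\prod_{|\lambda_j|\le L}\frac{s-i\lambda_j}{s-i\lambda_j+s_0+a_j}.
\]
On $i\R$ we have $|G|\le1$. Moreover, $G(i\lambda_j)=0$ for $|\lambda_j|\le L$, and $|G(i\lambda_j)|\le2^{-k/2}\le e^{-\omega T}$ for $|\lambda_j|>L$.

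In the variable $w=s+s_0$, the poles of $G$ are the points $i\lambda_j-a_j$ and the point $s_0-L$, the latter of order $k$. We check \eqref{phase} for them. There are at most $M(1+|y|)$ frequencies with $|\lambda_j-y|\le1$, and each contributes at most $2/a_j\le MT/(K(1+|y|))$. For $l\ge1$, there are at most $ML$ frequencies with $|\lambda_j|\le L$ and $l<|\lambda_j-y|\le l+1$, and each contributes at most $2KL/(Tl^2)$. Hence
\[
\phi(y)\le\frac{MT}K+MK\delta^2T+\frac{4k}L ,
\]
with $M$ independent of $K$ and $\delta$. We fix $K$ large and then $\delta$ small. Since $k/L$ is bounded, \eqref{phase} holds for large $T$.

Take $Q$ from Lemma \ref{mult}, and put $F(s)=G(s)Q(s+s_0)$. This function is entire, and it is a filter of length $T-1$. It satisfies $|F|\le M$ on $i\R$ and $|F(i\lambda_j)|\le Me^{-\omega T}$ for all $j$. By Lemma \ref{filter} it remains to bound $F(A_2)^{-1}$.

Put $b_j=s_0+a_j$; these numbers are uniformly bounded. Pairing $j$ with $-j$ gives
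\[
\frac1{G(s)}=\Big(1+\frac sL\Big)^{k}\prod_{0<\lambda_j\le L}\Big(1+\frac{2b_js+b_j^2}{s^2+\lambda_j^2}\Big).
\]
Also,
\[
\sum_{0<\lambda_j\le L}\frac{b_j}{\lambda_j^2}\le M\Big(s_0\log L+\frac{KL}T\Big)\le M .
\]
So $1/G$ is uniformly bounded on a fixed neighborhood of $\sigma(A_2)$, and $\|G(A_2)^{-1}\|\le M$. On the disc of radius $s_0/2$ around an eigenvalue of $A_2$ we have $\log|Q(s+s_0)|=O(\log T/T)$. By Cauchy's estimates, each derivative of $\log Q(s+s_0)$ at that eigenvalue tends to zero. Hence $\|Q(A_2+s_0)^{-1}\|\le M$, which proves (i).

{\it Proof of (ii).} We may assume that $\gamma=\exp(T^\theta)$ and $\varepsilon\le1$. Taking $\eta=-y$ in \eqref{obs} gives $\|x_2(T)\|\le\varepsilon\|x(0)\|+\gamma\|y\|_{L^2(0,T)}$. Let $A_2v=\mu v$ with $\Re\mu>0$ and $\|v\|=1$, and consider the initial states with $x_2(0)=bv$, $b\in\C$. By the Hahn--Banach theorem, there is $g\in L^2(0,T)$ with $\|g\|_{L^2}\le\gamma$ such that
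\[
\Big|be^{\mu T}-\int_0^Tg(r)y(T-r)\,dr\Big|\le\varepsilon\|x(0)\|
\]
for all these states. By \eqref{y},
\[
|c_j\hat g(i\lambda_j)|\le\varepsilon,\qquad|1-Hv\,\hat g(\mu)|\le Me^{-T\Re\mu}.
\]
Put $f=\hat g/(\gamma\sqrt T)$. Then $|f|\le1$ on $\Re s\ge0$, $|f^{(n)}|\le T^n$ on $i\R$ for every $n$, and $\log|f(\mu)|\ge-2T^\theta$ for large $T$. The value $\log|f(\mu)|$ is at most the Poisson integral of $\log|f|$ over $i\R$. Therefore, for $L\ge1$,
\begin{equation}\label{jensen}
\int_L^{2L}-\log|f(iy)|\,dy\le MT^\theta L^2 .
\end{equation}

By (H2), there are constants $K_0\ge1$ and $\delta_0>0$ with the following property. For large $L$, the interval $[L,2L]$ contains at least $\delta_0L^\rho$ disjoint intervals of length $\ell=K_0L^{1-\rho}$, each of which contains at least $\delta_0\ell L^{\alpha-1}$ eigenfrequencies. Choose
\[
L^{\alpha-1}=\frac{2e^3T}{\delta_0},\qquad n=\big\lceil KT^{1-(\theta_0-\theta)/2}\big\rceil,\qquad h=\frac n{e^3T},
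\]
where $K$ will be fixed below. Then $h\le1$ for large $T$. Each of the intervals above is covered by at most $2\ell/h$ of its subintervals of length $h$. So it has a subinterval $I$ of length $h$ that contains at least $\delta_0hL^{\alpha-1}/2=n$ eigenfrequencies.

Interpolate $y\mapsto f(iy)$ at $n$ of these by a polynomial of degree $n-1$. By (H3), the gaps between the nodes and the corresponding $|c_j|$ are at least $T^{-M}$. Lagrange's formula and the remainder estimate give, for $y\in I$,
\[
|f(iy)|\le\varepsilon T^{M_2n}+\frac{(Th)^n}{n!}\le\varepsilon T^{M_2n}+e^{-2n},
\]
with a constant $M_2$.

Suppose that $\varepsilon\le T^{-(M_2+1)n}$. Then $|f(iy)|\le e^{-n}$ on each of the intervals $I$, and \eqref{jensen} gives $\delta_0L^\rho hn\le MT^\theta L^2$. This means
\[
n^2\le MT^{1+\theta}L^{2-\rho}\le MT^{2+\theta-\theta_0},
\]
with $M$ independent of $K$. For large $K$ this contradicts the choice of $n$. Hence $\varepsilon>T^{-(M_2+1)n}$, which proves (ii).
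\end{proof}

\section{Wave sensors and output regulation}\label{appl}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, with space variable $r$. Consider
\begin{equation}\label{wave}
\left\{\begin{array}{l}
w_{tt}=\Delta w-V(r)w+b(r)\,C_2x_2(t)\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega,\\[1mm]
\dot x_2(t)=A_2x_2(t)+B_2u(t),\\[1mm]
y(t)=\displaystyle\int_\Omega\chi(r)\,w_t(r,t)\,dr+D_2x_2(t).
\end{array}\right.
\end{equation}
Here $b\in L^2(\Omega)$, the functions $\chi\in L^2(\Omega)$ and $V\in L^\infty(\Omega)$ are real, and the Dirichlet operator $-\Delta+V$ is positive definite. Let $\lambda_j^2$ be its eigenvalues and $\psi_j$ its real orthonormal eigenfunctions. On $X_1=H_0^1(\Omega)\times L^2(\Omega)$ with the energy norm, $B_1$ and $C_1$ are bounded, and
\[
\varphi_{\pm j}=2^{-1/2}\big((\pm i\lambda_j)^{-1}\psi_j,\ \psi_j\big),\qquad c_{\pm j}=2^{-1/2}\int_\Omega\chi\psi_j\,dr .
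\]

For $V=0$, Weyl's law holds with $\alpha=d$ and $\V=(2\pi)^{-d}|\mathbb B^d|\,|\Omega|$. The remainder is $O(t^{d-1}\log t)$ on Lipschitz domains \cite{NS}. It is $O(t^{d-1})$ on smooth domains \cite{See} and, by counting lattice points, on boxes. A bounded potential moves $\lambda_j$ by $O(1/\lambda_j)$, so the same is true for every $V$. Thus (H2) holds for every $\rho<1$, and for $\rho=1$ on smooth domains and boxes. Since $|\mathbb B^d|=2J|\mathbb B^{d-1}|$, the constant in \eqref{R} is the one in \eqref{introrate}. In particular,
\[
R(T)=\frac{\pi T^2}{8|\Omega|}\quad(d=2),\qquad\qquad R(T)=\frac13\Big(\frac{2\pi}{|\Omega|}\Big)^{1/2}T^{3/2}\quad(d=3).
\]

By Lemma \ref{generic}, (H3) holds almost surely after an arbitrarily small random perturbation of $V$ and $\chi$. It also holds in the explicit example
\[
\Omega=\prod_{k=1}^d\big(0,\,2^{-(k-1)/(2d)}\pi\big),\qquad V=0,\qquad\chi(r)=r_1r_2\cdots r_d .
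\]
Indeed, the eigenvalues are $\sum_k2^{(k-1)/d}m_k^2$ with integers $m_k\ge1$. They are distinct, because $2^{1/d}$ has degree $d$. The difference of two eigenvalues below $t^2$ is a nonzero algebraic integer whose conjugates are $O(t^2)$, so its modulus is at least $t^{-2(d-1)}/M$. The output coefficients have modulus proportional to $1/(m_1\cdots m_d)$.

The preceding sections now give the following result.

\begin{corollary}\label{wavecor}
Let system \eqref{wave} satisfy (H1), and let $\kappa$ be given by \eqref{introrate}.

{\rm(i)} There is a linear observer with error at most $\exp(-(\kappa-o(1))T^{d/(d-1)})$. For a harmonic plant it can be chosen with bounded noise gain.

{\rm(ii)} If (H3) holds, then $E(T)=\exp(-(\kappa+o(1))T^{d/(d-1)})$. If, moreover, $A_2$ is not Hurwitz, then no convolution observer $g*y$ converges exponentially.

{\rm(iii)} Let (H3) hold, and let $\Omega$ be smooth or a box. Suppose that $\sigma(A_2)$ lies in the closed right half-plane and meets the open one. Then an exponentially convergent observer with bounded noise gain exists if and only if $d=2$.
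\end{corollary}

As observed in \cite[Section 7]{FWG}, the roles of the two subsystems can be reinterpreted. Let the $x_1$-subsystem be a control plant and the $x_2$-subsystem an exosystem. Then $C_2x_2$ is the disturbance, $-D_2x_2$ is the reference, and $y$ is the tracking error. A known control acting on $x_1$ through a regular input channel adds a known term to $y$, which can be subtracted. Theorems \ref{upper} and \ref{lower} therefore have the following consequence.

\begin{corollary}
Under (H1) and (H2), the state of a harmonic exosystem can be estimated from the tracking error with bounded noise gain and with error at most $e^{-(1-o(1))R(T)}$. If (H3) holds as well, then the constant $\kappa$ in $R(T)$ cannot be increased by any estimator.
\end{corollary}

In contrast to \cite[Theorem 7.1]{FWG}, the control plant here is not stable, and its own state is never estimated.

\section{Conclusions}\label{concl}

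A conservative sensor can be compensated without being detectable. For a non-resonant, nondegenerate wave sensor with a scalar output in dimension $d\ge2$, the best worst-case error is $\exp(-(\kappa+o(1))T^{d/(d-1)})$. At this order the shape of the domain, the potential, the measurement weight and the plant play no role; only the dimension and the volume enter. Linear time-invariant observers cannot even converge exponentially unless the plant is stable. With bounded noise gain, harmonic plants keep the optimal rate in every dimension, whereas exponentially unstable plants lose exponential convergence from dimension three on.

Two questions are not settled here. One is the sharp constant when there are several outputs. The other is the exact rate for unstable plants under a bounded noise gain, for which Theorem \ref{noise} identifies only the threshold of exponential convergence.

\section{Appendix A}

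Generic simplicity of eigenvalues is classical \cite{Alb}, and level spacing estimates for random Schr\"odinger operators in large boxes are proved in \cite{DE}. We need a high-frequency estimate on a fixed domain, and we give a direct proof.

Let $(e_m)_{m\ge1}$ be the real trigonometric orthonormal basis of a cube containing $\overline\Omega$ in its interior, ordered by nondecreasing frequency. Let $\vartheta_m$ and $\vartheta_m'$ be independent and uniformly distributed on $[-1,1]$.

\begin{lemma}\label{generic}
Let $V_0\in L^\infty(\Omega)$ and $\chi_0\in L^2(\Omega)$ be real, with $-\Delta+V_0$ positive definite. For small $\delta>0$ put
\[
V=V_0+\delta\sum_mm^{-2}\vartheta_me_m,\qquad\chi=\chi_0+\delta\sum_mm^{-2}\vartheta'_me_m .
\]
Then system \eqref{wave} satisfies (H3) almost surely.
\end{lemma}

\begin{proof}
The potentials $V$ are uniformly bounded, so $E_j:=\lambda_j^2\asymp j^{2/d}$ uniformly. The Gaussian bound for the heat kernel gives $\|\psi_j\|_\infty\le ME_j^{d/4}$, and $\|\nabla\psi_j\|_{L^2}\le ME_j^{1/2}$. Extend $\psi_j$ by zero to the cube, and put
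\[
f_1=\psi_{j+1}^2-\psi_j^2,\qquad f_2=2\psi_j\psi_{j+1}.
\]
For large $j$ these functions have $H^1$ norm at most $j^M$, and
\[
\|f_1\|_{L^2}^2+\|f_2\|_{L^2}^2=\|\psi_j^2+\psi_{j+1}^2\|_{L^2}^2\ge4/|\Omega| .
\]
Also, $\sum_{m>K}|\langle f,e_m\rangle|^2\le MK^{-2/d}\|\nabla f\|_{L^2}^2$ for every periodic $f\in H^1$. Put $W_m=\delta m^{-2}e_m$. It follows that there is a constant $M_3$ with the following property. For large $j$, for every $V$ and for every choice of the eigenfunctions, some $m\le j^{M_3}$ satisfies
\begin{equation}\label{split}
\langle f_1,W_m\rangle^2+\langle f_2,W_m\rangle^2\ge j^{-M_3}.
\end{equation}

Fix $m$, freeze all variables except $t=\vartheta_m\in[-1,1]$, and write $W=W_m$. By analytic perturbation theory \cite[Chapter VII]{Kato}, outside a finite set of $t$ the eigenvalues $E_1,\dots,E_{j+1}$ are analytic and have locally constant multiplicities. At such $t$, the compression of $W$ to the eigenspace of $E_k$ is $E_k'$ times the identity.

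By the variational principle, $S_k=E_1+\dots+E_k$ is concave in $t$, and its Lipschitz constant is at most $Mk$. So $-S_k''$ is a positive measure of mass at most $Mk$. The gap $g=E_{j+1}-E_j$ equals $S_{j+1}-2S_j+S_{j-1}$. Hence $g'$ is bounded and has total variation at most $Mj$. For $\epsilon>0$, integration by parts gives
\[
\int_{\{g<\epsilon\}}(g')^2\,dt=\int_{-1}^1g'\,\big(\min\{g,\epsilon\}\big)'\,dt\le Mj\epsilon .
\]

Outside the finite set we have $g'=\langle f_1,W\rangle$. If $g(t)=0$, then $\langle f_2,W\rangle=0$, since the compression of $W$ is scalar. If $g(t)>0$, second-order perturbation theory gives
\[
-S_j''=2\sum_{l\le j<k}\frac{\langle W\psi_l,\psi_k\rangle^2}{E_k-E_l}\ge\frac{\langle f_2,W\rangle^2}{2g}.
\]
Thus, almost everywhere on $\{g<\epsilon\}$ and for every choice of the eigenfunctions, the left side of \eqref{split} is at most $(g')^2-2\epsilon S_j''$. The integral of this bound over $\{g<\epsilon\}$ is at most $Mj\epsilon$. So the set of $t$ for which $g<\epsilon$ and \eqref{split} holds for some choice has measure at most $Mj^{1+M_3}\epsilon$.

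By Fubini's theorem and summation over $m\le j^{M_3}$,
\[
\mathbb P(E_{j+1}-E_j<\epsilon)\le Mj^{1+2M_3}\epsilon .
\]
Take $\epsilon=j^{-2M_3-3}$ and apply the Borel--Cantelli lemma. Since $\lambda_{j+1}-\lambda_j=(E_{j+1}-E_j)/(\lambda_{j+1}+\lambda_j)$, this proves the first inequality in (H3).

Now condition on $V$. The Fourier tail estimate, applied to $\psi_j$, gives an $m\le j^M$ with $|\langle\psi_j,W_m\rangle|\ge j^{-M}$. Given all variables except $\vartheta_m'$, the number $\langle\chi,\psi_j\rangle$ is uniformly distributed on an interval of length at least $j^{-M}$. Hence $\mathbb P(|c_j|<\epsilon)\le Mj^M\epsilon$. A second application of the Borel--Cantelli lemma proves the other inequality in (H3).
\end{proof}

\end{document}
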